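\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[T1]{fontenc}\usepackage{times}

\newtheorem{thm}{\bf{Theorem}}[section]
\newtheorem{lem}[thm]{\bf{Lemma}}
\newtheorem{df}[thm]{\bf{Definition}}
\newtheorem{cor}[thm]{\bf{Corollary}}
\newtheorem{prop}[thm]{\bf{Proposition}}
\newtheorem{ex}[thm]{\bf{Example}}
\numberwithin{equation}{section}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Single-Valued Resolvents without Prox-Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\R^n$, prox-regularity can be recognized from the hypomonotonicity of a localized subdifferential, or merely from the single-valuedness of its resolvent. This is a theorem of Poliquin and Rockafellar. Hare and Planiden extended it to parametrized functions and asked what remains true in infinite dimensions. We show that the resolvent criterion is valid in a Hilbert space if and only if the space is finite-dimensional.

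On every infinite-dimensional Hilbert space we construct a bounded Lipschitz function $f$ that is not prox-regular at one of its global minimizers, although the resolvent $(\partial f+I)^{-1}$ of its limiting subdifferential is at most single-valued on the whole space. In particular, there is a coercive nonconvex function each of whose linear perturbations has at most one stationary point. We also show that the parametric monotonicity criterion and the sum rule fail in infinite dimensions, and we give hypotheses that restore the two criteria.
\end{abstract}

\section{Introduction}

Much of the stability theory of nonconvex optimization rests on prox-regularity. A function $f$ has this property at $\bar x$ for a subgradient $\bar v$ when, for some $r\ge0$, the inequality
$$f(x')\ge f(x)+\ip{v}{x'-x}-\frac r2|x'-x|^2$$
holds for all $x'$ near $\bar x$ and all triples $(x,f(x),v)$ near $(\bar x,f(\bar x),\bar v)$ with $v\in\partial f(x)$. The notion is due to Poliquin and Rockafellar \cite{PR}. Levy, Poliquin and Rockafellar \cite{LPR} made it uniform in a parameter in order to study how minimizers respond to perturbations. The resulting functions are called para-prox-regular.

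The basic structure theorem \cite[Theorem 3.2]{PR} gives two criteria for prox-regularity at a proximal subgradient in $\R^n$. The first is that $T+rI$ be monotone for a localization $T$ of $\partial f$. The second is that the resolvent $(T+rI)^{-1}$ be single-valued. The second criterion is the more surprising, since it derives a quantitative inequality from uniqueness of stationary points alone. Following work of Levy \cite{Levy}, Hare and Planiden \cite[Theorem 4.3]{HP} stated both criteria for para-prox-regular functions. They closed their paper by asking for an examination of their results in Hilbert or Banach space.

A good deal of the theory is known to extend. Bernard and Thibault \cite{BT} proved the monotonicity criterion, without parameters, in Hilbert space. Parametric prox-regularity is used in infinite-dimensional stability analysis in \cite{MN}, and related monotonicity characterizations of variational convexity appear in \cite{KKMP}. The resolvent criterion is of a different nature. Its proof compares a given stationary point with a minimizer, so it needs minimizers to exist. Compactness is also behind other results that deduce convexity from uniqueness, such as those for injective gradients \cite{Ball} and for single-valued proximal mappings \cite{CWP}.

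We prove that the resolvent criterion is false in every infinite-dimensional Hilbert space. Theorem \ref{thm:main} provides, for any given $r>0$, a Lipschitz function $f\ge0$ with $f(0)=0$ that is not prox-regular at $0$ for $0$, although
$$z\in\partial f(x)+rx$$
has at most one solution $x$ for each $z$ in the space. No localization is involved, and $\partial f$ is the full limiting subdifferential, formed with weak limits. The function $f+\frac r2|\cdot|^2$ grows quadratically away from its minimizer and none of its tilts has two stationary points. Nevertheless, there are arbitrarily small tilts that leave it with no local minimizer at all.

The closest earlier results concern nearest points. Bardamov and Skvortsov \cite{BS} recently constructed nonconvex Chebyshev sets in Hilbert space, answering a question of Efimov, Stechkin and Klee \cite{Klee}; Johnson \cite{Johnson} had done so in an incomplete inner product space. The indicator function of a Chebyshev set has exactly one \emph{global minimizer} in each proximal problem. The resolvent criterion concerns all \emph{stationary points}, and a nonconvex Chebyshev set always produces extra ones. Indeed, if minimizers always exist and stationary points are unique, then every stationary point is a global minimizer, and convexity follows. Our example must therefore have stationary points that are not minimizers, keep their subgradients distinct, and place those subgradients where no minimizer exists.

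The article is arranged as follows. Section \ref{sec:prelim} gives the definitions and states the two criteria. Section \ref{sec:ex} contains short counterexamples to the parametric monotonicity criterion and to the sum rule. Section \ref{sec:mono} proves the criteria under additional hypotheses that are automatic in finite dimensions. Section \ref{sec:main}, which can be read directly after Section \ref{sec:prelim}, contains the main construction. Section \ref{sec:open} lists questions that we leave unanswered.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a real Hilbert space, $|\cdot|$ denotes a Hilbert norm, and $t_+=\max\{t,0\}$. Functions with values in $\R\cup\{\infty\}$ are proper and lower semicontinuous (lsc), jointly in all their variables.

\begin{df}
Let $f$ be finite at $x$. A vector $v$ is a \textbf{regular subgradient} of $f$ at $x$ if
$$f(x')\ge f(x)+\ip{v}{x'-x}+o(|x'-x|),$$
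and a \textbf{proximal subgradient} if the error term can be taken to be $-\frac r2|x'-x|^2$ near $x$. It is a \textbf{(limiting) subgradient}, written $v\in\partial f(x)$, if it is the weak limit of regular subgradients at points $x_k\to x$ with $f(x_k)\to f(x)$. The point $x$ is \textbf{stationary} if $0\in\partial f(x)$.
\end{df}

\begin{df}\label{df:para}\cite{LPR,HP}
Let $f:X\times\R^m\to\R\cup\{\infty\}$ and $\bar v\in\partial_xf(\bar x,\bar\lambda)$. For $\epsilon>0$, the \textbf{$f$-attentive $\epsilon$-localization} $T_\lambda$ is defined by declaring $v\in T_\lambda(x)$ when
$$v\in\partial_xf(x,\lambda),\quad|x-\bar x|<\epsilon,\quad|v-\bar v|<\epsilon,\quad|f(x,\lambda)-f(\bar x,\bar\lambda)|<\epsilon.$$
The function $f$ is \textbf{para-prox-regular} at $(\bar x,\bar\lambda)$ for $\bar v$ if, for some $\epsilon>0$ and $r\ge0$,
\begin{equation}\label{eq:para}
f(x',\lambda)\ge f(x,\lambda)+\ip{v}{x'-x}-\frac r2|x'-x|^2
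\end{equation}
whenever $|\lambda-\bar\lambda|<\epsilon$, $v\in T_\lambda(x)$ and $|x'-\bar x|<\epsilon$. When there is no parameter, $f$ is called \textbf{prox-regular} at $\bar x$ for $\bar v$.
\end{df}

We study the relations among the following conditions.
\begin{itemize}
\item[(a)] $f$ is para-prox-regular at $(\bar x,\bar\lambda)$ for $\bar v$.
\item[(b)] $\bar v$ is a proximal subgradient of $f(\cdot,\bar\lambda)$ at $\bar x$, and there are $\epsilon,r>0$ such that $T_\lambda+rI$ is monotone for $|\lambda-\bar\lambda|<\epsilon$.
\item[(c)] There are $\epsilon>0$ and $r>r_0\ge0$ such that
$$f(x,\bar\lambda)\ge f(\bar x,\bar\lambda)+\ip{\bar v}{x-\bar x}-\frac{r_0}2|x-\bar x|^2\quad\mbox{for }|x-\bar x|\le\epsilon,$$
and $(T_\lambda+rI)^{-1}$ is at most single-valued for $|\lambda-\bar\lambda|<\epsilon$.
\end{itemize}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) hold in any $X$. For the first, add two copies of \eqref{eq:para}; for the second, increase $r$ and decrease $\epsilon$. The version of (c) printed in \cite{HP} imposes its lower bound for $\lambda\ne\bar\lambda$ as well. That does not follow from (a), as $f(x,\lambda)=-|\lambda|$ at $\bar\lambda=0$ shows, so we impose it only at $\bar\lambda$. The distinction has no effect on Theorem \ref{thm:main}, which involves no parameter.

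We use the following standard facts from \cite{Mord}. Adding a $\mathcal C^1$ function shifts regular and limiting subgradients by its gradient. A locally Lipschitz function on $X$ has regular subgradients on a dense set and limiting subgradients everywhere. It is $L$-Lipschitz if all its subgradients have norm at most $L$. We also need two classical results.

\begin{thm}[Stegall \cite{Stegall}]\label{thm:stegall}
If $\psi$ is proper, lsc and bounded below on a closed ball of $X$, then there are arbitrarily small $p\in X$ for which $\psi-\ip p\cdot$ attains its minimum on that ball.
\end{thm}

\begin{thm}[Danskin \cite{Danskin}]\label{thm:danskin}
Let $K$ be a compact metric space, and let $\psi$ and $\partial\psi/\partial t$ be continuous on $\R\times K$. Then the right derivative of $\max_{k\in K}\psi(t,k)$ at $t=0$ is the maximum of $(\partial\psi/\partial t)(0,k)$ over the maximizers $k$ of $\psi(0,\cdot)$.
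\end{thm}

\section{Basic Examples}\label{sec:ex}

In this section $X$ is infinite-dimensional and $e_0,e_1,\ldots$ is an orthonormal sequence. The first example shows that the monotonicity criterion of \cite{BT} does not survive the addition of a scalar parameter.

\begin{ex}\label{ex:mono}
There is a continuous function $f:X\times\R\to\R$ that satisfies {\rm(b)} but not {\rm(a)} at $(0,0)$ for $\bar v=0$.
\end{ex}
\noindent\textbf{Proof:} Let $e(\lambda)$ rotate from $e_{n+1}$ to $e_n$ along a quarter circle as $|\lambda|$ runs through $[\frac1{n+1},\frac1n]$. Put $e(\lambda)=e_1$ for $|\lambda|\ge1$ and $e(0)=0$. Then $e(\cdot)$ is bounded and weakly continuous, so
$$f(x,\lambda):=\min\{|x|,\ 2|x|-3\ip{e(\lambda)}{x}+|\lambda|\}$$
is continuous. Since $f(\cdot,0)=|\cdot|$, the vector $0$ is a proximal subgradient at $0$. At $x\ne0$, each subgradient in $x$ is one of the vectors $x/|x|$ and $2x/|x|-3e(\lambda)$, and so has norm at least $1$. With $\epsilon=1$, the domain of $T_\lambda$ is therefore contained in $\{0\}$, and (b) holds.

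For $\lambda\neq0$ we have $f(\cdot,\lambda)=|\cdot|$ near $0$, so $0\in T_\lambda(0)$ for every $\epsilon$. But $f(2|\lambda|e(\lambda),\lambda)=-|\lambda|$, and \eqref{eq:para} would require $-|\lambda|\ge-2r\lambda^2$ for all small $\lambda$.\qed\medskip

The second example concerns the sum rules of \cite[Theorem 3.2]{PRcalc} and \cite[Theorems 5.5 and 5.7]{HP}. Their constraint qualification is automatic for Lipschitz functions.

\begin{ex}\label{ex:sum}
There are Lipschitz functions $f_1,f_2$ on $X$, with $f_1$ prox-regular at $0$ for every subgradient and $f_2$ convex, such that $f_1+f_2$ is not prox-regular at $0$ for its subgradient $0$.
\end{ex}
\noindent\textbf{Proof:} For $n\ge1$, let $s_n=2^{-n}$ and $\delta_n=s_n^2/20$, and let $B_n$ be the open ball with center $s_ne_0$ and radius $\delta_n$. These balls are disjoint. Define
$$k(x):=\sup_{n\ge1}\{\ip{e_n+2s_ne_0}{x}-s_n^2\},\qquad
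\beta(x):=\sum_{n\ge1}s_n\delta_n\Big(1-\frac{|x-s_ne_0|^2}{\delta_n^2}\Big)_+^2,$$
and put $f_1:=k+\beta$ and $f_2:=\dist(\cdot,\R e_0)$. At $s_ne_0$ the $n$th term of the supremum exceeds the others by at least $s_n^2/4$, so $k$ equals that term on $B_n$. The function $\beta\ge0$ is $\mathcal C^1$, vanishes with its gradient outside the balls, and has $|\nabla\beta|\le4s_n$ on $B_n$.

Fix $\bar v\in\partial f_1(0)$. Since $\ip{\bar v}{e_n}\to0$, we have $|\nabla f_1-\bar v|\ge\frac12$ on $B_n$ for all large $n$. A small localization around $(0,\bar v)$ thus contains no point of any $B_n$. At all other points $f_1$ has the same value and subgradients as its convex minorant $k$, so \eqref{eq:para} holds with $r=0$.

On $B_n$ we have $f_1+f_2\ge2s_n\ip{e_0}{\cdot}-s_n^2+\beta$, with equality on $\R e_0$. Hence $2s_ne_0$ is a regular subgradient of the sum at $s_ne_0$, and $0$ is a limiting subgradient at $0$. The second derivative of the sum along $\R e_0$ at $s_ne_0$ is $-4s_n/\delta_n\to-\infty$, which excludes prox-regularity.\qed

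\section{Monotonicity}\label{sec:mono}

In Example \ref{ex:mono}, the quadratic lower bound at $\bar\lambda$ does not persist, even approximately, for nearby parameters. This suggests the following condition: there are $\rho>0$ and $r_0\ge0$ such that, for every sequence $\lambda_k\to\bar\lambda$,
\begin{equation}\label{eq:U}
\liminf_{k\to\infty}\ \inf_{|x-\bar x|\le\rho}\Big\{f(x,\lambda_k)-\ip{\bar v}{x-\bar x}+\frac{r_0}2|x-\bar x|^2\Big\}\ge f(\bar x,\bar\lambda).
\end{equation}
Without a parameter, this says that $\bar v$ is a proximal subgradient, and part (i) below reduces to the criterion of \cite{BT}. The proof follows the minimization argument of \cite{PR}.

\begin{thm}\label{thm:mono}
Let $\bar v\in\partial_xf(\bar x,\bar\lambda)$ and assume \eqref{eq:U}. Each of the following implies {\rm(a)}.
\begin{itemize}
\item[\rm(i)] Condition {\rm(b)} holds.
\item[\rm(ii)] There are $\epsilon>0$ and $r>r_0$ such that, for $|\lambda-\bar\lambda|<\epsilon$, the mapping $(T_\lambda+rI)^{-1}$ is at most single-valued and $f(\cdot,\lambda)+\frac r2|\cdot|^2$ is weakly lsc on the ball $|x-\bar x|\le\rho$.
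\end{itemize}
\end{thm}
\noindent\textbf{Proof:} After translating, subtracting an affine function and decreasing $\epsilon$, we may assume $\bar x=\bar v=0$ and $f(0,\bar\lambda)=0$. Let $B$ be the closed ball of radius $\rho$. Choose $R>\max\{r,r_0\}$ in case (i), and $R=r$ in case (ii).

Suppose (a) fails. Then there are $x_k\to0$, $\lambda_k\to\bar\lambda$ and $v_k\to0$, with $v_k\in\partial_xf(x_k,\lambda_k)$ and $f(x_k,\lambda_k)\to0$, such that
$$\psi_k(x):=f(x,\lambda_k)-f(x_k,\lambda_k)-\ip{v_k}{x-x_k}+\frac R2|x-x_k|^2$$
has $m_k:=\inf_B\psi_k<0$. By \eqref{eq:U}, $\psi_k(x)\ge\frac12(R-r_0)|x|^2-o(1)$ uniformly on $B$. It follows that
$$|x|,\qquad|f(x,\lambda_k)|,\qquad|v_k-R(x-x_k)|$$
tend to zero uniformly on $L_k:=\{x\in B:\psi_k(x)\le0\}$. For the function values, the lower bound comes from \eqref{eq:U} and the upper bound from $\psi_k\le0$.

Fix $k$ so large that these three quantities are less than $\frac12\min\{\epsilon,\rho\}$ on $L_k$, that $x_k\in L_k$, that $m_k$ is finite, and that $|\lambda_k-\bar\lambda|<\epsilon$. Then $v_k\in T_{\lambda_k}(x_k)$. Moreover, if $|p|<\epsilon/2$ and $y\in L_k$ minimizes $\psi_k-\ip p\cdot$ on $B$, then
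\begin{equation}\label{eq:fermat}
v_k+p-R(y-x_k)\in T_{\lambda_k}(y).
\end{equation}

In case (ii), such a $y$ exists for $p=0$ by weak compactness. Single-valuedness and \eqref{eq:fermat} give $y=x_k$, so $m_k=0$, a contradiction.

In case (i), Theorem \ref{thm:stegall} gives $p_j\to0$ and corresponding minimizers $y_j$. These satisfy $\psi_k(y_j)\to m_k$, so $y_j\in L_k$ eventually. Monotonicity and \eqref{eq:fermat} give $(R-r)|y_j-x_k|\le|p_j|$. Lower semicontinuity now yields $0=\psi_k(x_k)\le m_k$, again a contradiction.\qed

\begin{cor}\label{cor:finite}
If $\dim X<\infty$, then {\rm(a)}, {\rm(b)} and {\rm(c)} are equivalent.
\end{cor}
\noindent\textbf{Proof:} By compactness and lower semicontinuity, the inequality in (c) implies \eqref{eq:U} with $\rho=\epsilon$. Theorem \ref{thm:mono}(ii) then applies.\qed

\section{The Main Example}\label{sec:main}

We now show that the weak lower semicontinuity in Theorem \ref{thm:mono}(ii) cannot be dropped, even for Lipschitz functions with a globally single-valued resolvent.

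\begin{thm}\label{thm:main}
Let $X$ be an infinite-dimensional real Hilbert space, and let $r,\eta>0$. There is an $\eta$-Lipschitz function $f:X\to[0,\eta]$ with the following properties.
\begin{itemize}
\item[\rm(i)] $f(0)=0$, and $\sup\{|v|:v\in\partial f(x)\}\to0$ as $x\to0$.
\item[\rm(ii)] For every $z\in X$, the set $(\partial f+rI)^{-1}(z)$ has at most one element.
\item[\rm(iii)] $f$ is not prox-regular at $0$ for $0$.
\item[\rm(iv)] There are $z_k\to0$ such that each function $f+\frac r2|\cdot|^2-\ip{z_k}\cdot$ has exactly one stationary point and no local minimizer.
\end{itemize}
\end{thm}

Property (ii) passes to any smaller subdifferential, and our proof of (iii) uses only regular subgradients. Both therefore remain true if $\partial f$ is defined with norm limits, or is replaced by the regular subdifferential.

We shall build a function $g=h+G$ on a space whose coordinates are indexed by a ternary tree. The function $h$ is strictly convex, but is almost flat in the coordinates of any subtree on which $x$ is small. The function $G$ places a bump on each such flat region. A bump has a concave kink, and its gradient is large on at most one of three child subtrees. On the other two, it contributes a rapidly decaying sequence of vectors whose direction determines all of $x$. Given two points with a common subgradient, each of them spoils at most one child at every node. The third child lets us descend to a subtree where both points can be read from that subgradient, so they coincide.

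The use of flat directions is familiar from work on Chebyshev sets \cite{Johnson,BS}. The treatment of whole subtrees in $h$ was suggested by hierarchical sparsity penalties \cite{JMOB}. No result from those papers is needed.

\subsection{Construction}

Let $\Omega$ be the set of finite words in the letters $1,2,3$, including the empty word. We call words \emph{nodes}, and write $d(\tau)$ for the length, or \emph{depth}, of $\tau$. The children of $\tau$ are $\tau1,\tau2,\tau3$. We write $\sigma\preceq\tau$ if $\sigma$ is an initial segment of $\tau$, and $\sigma\prec\tau$ if also $\sigma\ne\tau$. Nodes are \emph{comparable}, written $\sigma\sim\tau$, if $\sigma\preceq\tau$ or $\tau\preceq\sigma$. Put $\Omega_\sigma:=\{\omega:\omega\succeq\sigma\}$, and note that
\begin{equation}\label{eq:comp}
\omega\in\Omega_\tau\ \mbox{ and }\ \sigma\sim\omega\quad\Longrightarrow\quad\sigma\sim\tau.
\end{equation}

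Let $E$ be a separable infinite-dimensional Hilbert space. Until the last step of the proof we work in
$$X=\Big\{x:\Omega\to E\ :\ |x|^2=\sum_\omega|x(\omega)|^2<\infty\Big\}.$$
We use the seminorms given by
$$\|x\|_\sigma^2:=\sum_{\omega\succeq\sigma}|x(\omega)|^2,\qquad
[x]_\tau^2:=\sum_{\omega\succ\tau}|x(\omega)|^2=\sum_{i=1}^3\|x\|_{\tau i}^2,$$
and the weights
$$\rho_\tau:=4^{-d(\tau)},\qquad a_n(\omega):=\exp\Big(-\frac{d(\omega)^2}{n+1}\Big),\qquad b(\omega):=\exp(-2d(\omega)^2),$$
where $n=0,1,\ldots$. We abbreviate $a_{d(\tau)}$ to $a_\tau$. The weights $a_n$ increase with $n$, and
\begin{equation}\label{eq:scales}
b(\omega)=o(a_0(\omega)),\qquad a_n(\omega)=o(a_{n+1}(\omega))\qquad\mbox{as }d(\omega)\to\infty.
\end{equation}
For $\omega\succ\tau$ we have $a_\tau(\omega)\le e^{-d(\omega)}<\frac12$. Summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_\tau\rho_\tau=4,\qquad\sum_{\omega\succ\tau}\rho_\omega^2=\frac3{13}\rho_\tau^2,\qquad\sum_{\omega\succ\tau}a_\tau(\omega)^2\le\sum_{k\ge1}3^ke^{-2k}<1.
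\end{equation}

\medskip\noindent\emph{The convex part.} Define
$$p_\tau(x):=\rho_\tau^2-\frac12\sum_{\omega\succ\tau}(1-a_\tau(\omega))|x(\omega)|^2,$$
so that
\begin{equation}\label{eq:p}
\rho_\tau^2-\tfrac12[x]_\tau^2\le p_\tau(x)\le\rho_\tau^2-\tfrac14[x]_\tau^2,\qquad|\nabla p_\tau(x)|\le[x]_\tau.
\end{equation}
Let $M$ be the set of $\mu\in[0,1]^\Omega$ such that $\sum_{\tau\preceq\omega}\mu_\tau\le1$ for every $\omega$. It is convex, and compact in the product topology. For $\mu\in M$ put
$$Q(x,\mu):=\frac12|x|^2+\sum_\tau\mu_\tau p_\tau(x)=\sum_\tau\mu_\tau\rho_\tau^2+\frac12\sum_\omega W_\mu(\omega)|x(\omega)|^2,$$
where
\begin{equation}\label{eq:W}
W_\mu(\omega):=\sum_{\tau\prec\omega}\mu_\tau a_\tau(\omega)+\Big(1-\sum_{\tau\prec\omega}\mu_\tau\Big)\in[a_0(\omega),1].
\end{equation}
By dominated convergence, $Q$ and $\nabla_xQ(x,\mu)=W_\mu x$ are continuous on $X\times M$. Define
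$$h(x):=\max_{\mu\in M}Q(x,\mu).$$
By \eqref{eq:W}, the function $h(x)-\frac12\sum_\omega a_0(\omega)|x(\omega)|^2$ is convex. Hence $h$ is strictly convex. Also $0\le h(x)-\frac12|x|^2\le\frac{16}{13}$.

\medskip\noindent\emph{The encoding.} Fix a unit vector $u\in E$ and a linear isometry $V:X\to E$ whose range is orthogonal to $u$. With $(Dx)(\omega):=b(\omega)x(\omega)$, define
$$J(x):=\frac{u+VDx}{|u+VDx|},\qquad c_\tau(x):=\Big\langle\sum_{\omega\succ\tau}a_\tau(\omega)x(\omega),\,J(x)\Big\rangle.$$
The map $J$ is smooth. It is injective because $J(x)/\ip{J(x)}u=u+VDx$. For $y\in E$ we have $J'(x)^*y=DV^*y'$, where $y'=(y-\ip y{J(x)}J(x))/|u+VDx|$ has norm at most $|y|$. By \eqref{eq:sums}, the sum inside $c_\tau(x)$ has norm at most $[x]_\tau$. Consequently
\begin{equation}\label{eq:c1}
|c_\tau(x)|\le[x]_\tau,\qquad|\nabla c_\tau(x)|\le1+[x]_\tau,
\end{equation}
and, coordinate by coordinate,
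\begin{equation}\label{eq:c2}
\big|\nabla c_\tau(x)(\omega)-\mathbf 1_{\{\omega\succ\tau\}}\,a_\tau(\omega)J(x)\big|\le b(\omega)[x]_\tau.
\end{equation}

\medskip\noindent\emph{The bumps.} For $i\in\{1,2,3\}$ define
$$\theta_{\tau,i}(x):=\big(\rho_\tau^2-3\|x\|_{\tau i}^2\big)_+^2,\qquad F_{\tau,i}:=\theta_{\tau,i}\exp(c_\tau),\qquad F_\tau:=\min_{i}F_{\tau,i}.$$
The function $\theta_{\tau,i}$ is $\mathcal C^1$ and takes values in $[0,\rho_\tau^4]$. Its gradient has norm at most $7\rho_\tau^3$ and is supported on $\Omega_{\tau i}$. By \eqref{eq:c1},
\begin{equation}\label{eq:Fbound}
[x]_\tau\le R\quad\Longrightarrow\quad F_{\tau,i}(x)\le e^R\rho_\tau^4,\quad|\nabla F_{\tau,i}(x)|\le(8+R)e^R\rho_\tau^3.
\end{equation}
If $F_\tau(x)>0$, then $\|x\|_{\tau i}^2<\rho_\tau^2/3$ for all three $i$. Thus
\begin{equation}\label{eq:Fpos}
F_\tau(x)>0\quad\Longrightarrow\quad
\begin{cases}[x]_\tau<\rho_\tau,\quad p_\tau(x)>\frac12\rho_\tau^2,\\[2pt]
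F_\tau(x)\le3\rho_\tau^4,\quad|\nabla F_{\tau,i}(x)|\le25\rho_\tau.\end{cases}
\end{equation}
Finally, with $\gamma_\sigma:=\rho_\sigma/4$, so that $\sum_\sigma\gamma_\sigma=1$, put
\begin{equation}\label{eq:g}
G(x):=\sum_\sigma\gamma_\sigma\sup_{\tau\sim\sigma}F_\tau(x),\qquad g:=h+G,\qquad f_0:=g-\frac12|\cdot|^2.
\end{equation}
These functions are Lipschitz on bounded sets, and $0\le f_0\le5$.

\subsection{Subgradients}

Let $N$ be the compact convex set of nonnegative arrays $\nu=(\nu_{\sigma\tau})_{\sigma\sim\tau}$ with $\sum_\tau\nu_{\sigma\tau}\le1$ for each $\sigma$. Write $\nu_\tau:=\sum_\sigma\gamma_\sigma\nu_{\sigma\tau}\in[0,1]$. For $\iota\in\{1,2,3\}^\Omega$, $\mu\in M$ and $\nu\in N$, set
$$\Psi(x,\iota,\mu,\nu):=Q(x,\mu)+\sum_\tau\nu_\tau F_{\tau,\iota(\tau)}(x).$$
By \eqref{eq:Fbound}, this series and the series of gradients converge uniformly for bounded $x$. Hence $\Psi$ and $\nabla_x\Psi$ are jointly continuous, the latter in norm. Both are affine in $(\mu,\nu)$. We call $\iota$ \emph{exact at $x$} if $F_{\tau,\iota(\tau)}(x)=F_\tau(x)$ for all $\tau$.

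\begin{lem}\label{lem:rep}
If $z\in\partial g(x)$, then there is a triple $(\iota,\mu,\nu)$ such that $\iota$ is exact at $x$ and
$$g(x)=\Psi(x,\iota,\mu,\nu),\qquad z=\nabla_x\Psi(x,\iota,\mu,\nu).$$
\end{lem}
\noindent\textbf{Proof:} First let $z$ be a regular subgradient, and choose $\iota$ exact at $x$. The function
$$g_\iota(y):=\max_{\mu,\nu}\Psi(y,\iota,\mu,\nu)=h(y)+\sum_\sigma\gamma_\sigma\sup_{\tau\sim\sigma}F_{\tau,\iota(\tau)}(y)$$
majorizes $g$ and agrees with it at $x$. Let $C$ be the set of gradients $\nabla_x\Psi(x,\iota,\mu,\nu)$ over the pairs $(\mu,\nu)$ that attain the maximum at $x$. It is compact and convex, being a continuous affine image of a compact convex set. Theorem \ref{thm:danskin} gives
$$\ip z\xi\le g_\iota'(x;\xi)=\max_{w\in C}\ip w\xi\quad\mbox{for all }\xi\in X,$$
so $z\in C$ by separation.

In general, $z$ is a weak limit of regular subgradients at points $x_k\to x$. Pass to a subsequence along which the corresponding triples converge in the compact metrizable space $\{1,2,3\}^\Omega\times M\times N$. Exactness and both equalities pass to the limit by continuity.\qed\medskip

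For the rest of this subsection, fix $z\in\partial g(x)$ and a triple as in Lemma \ref{lem:rep}. The equality $g(x)=\Psi(x,\iota,\mu,\nu)$ means that $\mu$ maximizes $Q(x,\cdot)$ and that
\begin{equation}\label{eq:opt}
\sum_{\tau\sim\sigma}\nu_{\sigma\tau}F_\tau(x)=\sup_{\tau\sim\sigma}F_\tau(x)\quad\mbox{for every }\sigma.
\end{equation}

\begin{df}
A node $\tau$ is \textbf{active} if $\nu_\tau F_\tau(x)>0$. A node $\omega$ is \textbf{clear} if there is no active node $\tau$ whose child $\tau\iota(\tau)$ satisfies $\tau\iota(\tau)\preceq\omega$.
\end{df}

Three observations follow directly from the definition.
\begin{itemize}
\item[(C1)] A node with no active strict ancestor is clear.
\item[(C2)] If $\omega$ is clear and $i\ne\iota(\omega)$, then $\omega i$ is clear.
\item[(C3)] If $\sigma$ is clear and $\Omega_\sigma$ has no active node, then all nodes of $\Omega_\sigma$ are clear.
\end{itemize}

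A nonnegative $\mathcal C^1$ function has zero gradient where it vanishes. So only active nodes contribute to the gradient of the series in $\Psi$:
\begin{equation}\label{eq:z}
z=W_\mu x+\sum_{\tau\ {\rm active}}\nu_\tau\nabla F_{\tau,\iota(\tau)}(x).
\end{equation}
If $\omega$ is clear, then $\nabla\theta_{\tau,\iota(\tau)}(x)(\omega)=0$ for every active $\tau$. The product rule, \eqref{eq:c2} and \eqref{eq:Fpos} therefore give, uniformly over clear nodes $\omega$,
\begin{equation}\label{eq:block}
z(\omega)=W_\mu(\omega)x(\omega)+\Big(\sum_{\tau\prec\omega}\nu_\tau F_\tau(x)a_\tau(\omega)\Big)J(x)+O(b(\omega)).
\end{equation}

\begin{lem}\label{lem:three}
Suppose $F_\tau(x)>0$. Then:
\begin{itemize}
\item[\rm(i)] some active node is comparable with $\tau$;
\item[\rm(ii)] $\Omega_\tau$ contains only finitely many active nodes;
\item[\rm(iii)] every maximizer $\mu$ of $Q(x,\cdot)$ satisfies $\sum_{\sigma\preceq\tau}\mu_\sigma=1$, and hence $W_\mu(\omega)\le a_\tau(\omega)$ for all $\omega\succ\tau$.
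\end{itemize}
\end{lem}
\noindent\textbf{Proof:} (i) For $\sigma=\tau$ the right side of \eqref{eq:opt} is positive, so some term on the left is positive.

(ii) Let $\omega\in\Omega_\tau$ be active. Then $\nu_{\sigma\omega}>0$ for some $\sigma\sim\omega$, and \eqref{eq:opt} forces $F_\omega(x)$ to equal the supremum for that $\sigma$. By \eqref{eq:comp} we have $\sigma\sim\tau$. Hence $3\rho_\omega^4\ge F_\omega(x)\ge F_\tau(x)$, which bounds the depth of $\omega$.

(iii) Let $\Lambda=1-\sum_{\sigma\preceq\tau}\mu_\sigma$. Then $\mu_\omega\le\Lambda$ for $\omega\succ\tau$. Replace $\mu_\tau$ by $\mu_\tau+\Lambda$, and replace $\mu_\omega$ by $0$ for all $\omega\succ\tau$. The new array lies in $M$. By \eqref{eq:sums} and \eqref{eq:Fpos}, the value of $Q(x,\cdot)$ changes by
$$\Lambda p_\tau(x)-\sum_{\omega\succ\tau}\mu_\omega p_\omega(x)\ge\Lambda\Big(\frac12-\frac3{13}\Big)\rho_\tau^2.$$
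Thus $\Lambda=0$. For $\omega\succ\tau$, formula \eqref{eq:W} now expresses $W_\mu(\omega)$ as a convex combination of the numbers $a_\sigma(\omega)\le a_\tau(\omega)$ with $\sigma\preceq\tau$.\qed\medskip

We can now say how a point is read from its subgradient.

\begin{df}
A vector $z\in X$ \textbf{displays} $y\in X$ on $\Omega_\sigma$ if there are an integer $n\ge0$ and a number $\kappa>0$ such that
$$\frac{z(\omega)}{a_n(\omega)}\to\kappa J(y)\quad\mbox{as }d(\omega)\to\infty\mbox{ with }\omega\in\Omega_\sigma.$$
\end{df}

This property does not refer to $x$ or to the triple, and it passes to smaller subtrees. It implies $z(\omega)/|z(\omega)|\to J(y)$. Since $J$ is injective, $z$ displays at most one point on any subtree.

\begin{lem}\label{lem:write}
Suppose that $\sigma$ is clear and has an active strict ancestor, and that $\Omega_\sigma$ contains no active node. Then $z$ displays $x$ on $\Omega_\sigma$.
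\end{lem}
\noindent\textbf{Proof:} By (C3), formula \eqref{eq:block} holds on $\Omega_\sigma$. Let $\tau$ be the deepest active ancestor of $\sigma$, and divide \eqref{eq:block} by $a_\tau(\omega)$. By Lemma \ref{lem:three}(iii), the first term then has norm at most $|x(\omega)|$, which tends to zero. The nonzero terms of the sum come from the finitely many active ancestors of $\sigma$. By \eqref{eq:scales}, only the term of $\tau$ survives in the limit, and the remainder tends to zero. The limit is $\nu_\tau F_\tau(x)J(x)$.\qed\medskip

The next lemma shows that, below a clear node, a subgradient at one point cannot display another.

\begin{lem}\label{lem:read}
If $\sigma$ is clear and $z$ displays $y$ on $\Omega_\sigma$, then $y=x$.
\end{lem}
\noindent\textbf{Proof:} Let $n$ and $\kappa$ be as in the definition. We first show that some active node is comparable with $\sigma$. Suppose not. By Lemma \ref{lem:three}(i) and \eqref{eq:comp},
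\begin{equation}\label{eq:nobump}
F_\tau(x)=0\quad\mbox{for all }\tau\in\Omega_\sigma.
\end{equation}
Formula \eqref{eq:block} holds on $\Omega_\sigma$, and the sum in it vanishes. Therefore
\begin{equation}\label{eq:ratio}
\frac{W_\mu(\omega)|x(\omega)|}{a_n(\omega)}\to\kappa\quad\mbox{as }d(\omega)\to\infty\mbox{ in }\Omega_\sigma.
\end{equation}
Choose $\sigma'\succeq\sigma$ with $d(\sigma')\ge n$, and put
$$\Lambda:=1-\sum_{\tau\preceq\sigma',\ d(\tau)\le n}\mu_\tau.$$
If $\Lambda=0$, then \eqref{eq:W} gives $W_\mu(\omega)\le a_n(\omega)$ for $\omega\succ\sigma'$. This contradicts \eqref{eq:ratio}, because $|x(\omega)|\to0$. So $\Lambda>0$.

For $\omega\succ\sigma'$, the convex combination \eqref{eq:W} puts total weight $\Lambda$ on the numbers $a_\tau(\omega)$ with $d(\tau)>n$ and the number $1$. Hence $W_\mu(\omega)\ge\Lambda a_{n+1}(\omega)$. By \eqref{eq:ratio} there is a constant $C$ such that
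$$|x(\omega)|\le C\frac{a_n(\omega)}{a_{n+1}(\omega)}=Ce^{-\alpha d(\omega)^2}\quad\mbox{for }\omega\succ\sigma',\qquad\alpha:=\frac1{(n+1)(n+2)}.$$
For $\tau\in\Omega_{\sigma'}$ of depth $j$, it follows that
$$[x]_\tau^2\le C^2\sum_{k>j}3^ke^{-2\alpha k^2}=o(16^{-j}).$$
For large $j$ we thus have $3[x]_\tau^2<\rho_\tau^2$, and so $F_\tau(x)>0$. This contradicts \eqref{eq:nobump}.

We now choose a clear node $\sigma_1\succeq\sigma$ and an active node $\tau\preceq\sigma_1$. If there is an active $\tau\preceq\sigma$, take $\sigma_1=\sigma$. Otherwise, let $\sigma_1=\tau$ be an active node of least depth in $\Omega_\sigma$; it is clear by (C1).

Descend from $\sigma_1$, passing from each node $\omega$ to a child other than $\omega\iota(\omega)$. All nodes reached are clear by (C2). By Lemma \ref{lem:three}(ii), we eventually reach a node $\sigma_2\succ\tau$ whose subtree has no active node. By Lemma \ref{lem:write}, $z$ displays $x$ on $\Omega_{\sigma_2}$. It also displays $y$ there, so $y=x$.\qed

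\subsection{Injectivity}

\begin{prop}\label{prop:inj}
If $\partial g(x)\cap\partial g(x')\ne\emptyset$, then $x=x'$.
\end{prop}
\noindent\textbf{Proof:} Let $z$ be a common subgradient. Choose triples $(\iota,\mu,\nu)$ and $(\iota',\mu',\nu')$ by Lemma \ref{lem:rep}, and let $A$ and $A'$ be their sets of active nodes.

Suppose first that $A=A'=\emptyset$. Then $z=W_\mu x=W_{\mu'}x'$ by \eqref{eq:z}. The convex function $Q(\cdot,\mu)$ lies below $h$, agrees with it at $x$, and has gradient $z$ there. Hence $x$ minimizes $h-\ip z\cdot$. The same is true of $x'$, and strict convexity gives $x=x'$.

Otherwise, let $\tau$ be a node of least depth in $A\cup A'$. By symmetry we may assume $\tau\in A$. By (C1), $\tau$ is clear for both triples. Descend from $\tau$, passing from each node $\omega$ to a child $\omega i$ with
$$i\notin\{\iota(\omega),\iota'(\omega)\}.$$
This is possible because there are three children. By (C2), every node reached is clear for both triples. By Lemma \ref{lem:three}(ii), we reach a node $\sigma\succ\tau$ with $A\cap\Omega_\sigma=\emptyset$. Lemma \ref{lem:write}, applied at $x$, shows that $z$ displays $x$ on $\Omega_\sigma$. Lemma \ref{lem:read}, applied at $x'$, now gives $x=x'$.\qed

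\subsection{Failure of Prox-Regularity}

Define $\bar x\in X$ by $\bar x(\omega):=8\rho_\omega u$. If $y$ agrees with $\bar x$ at the three children of a node $\sigma$, then $[y]_\sigma^2\ge12\rho_\sigma^2$. By \eqref{eq:p} and \eqref{eq:Fpos}, such a point satisfies
\begin{equation}\label{eq:off}
p_\sigma(y)<0\quad\mbox{and}\quad F_\sigma(y)=0.
\end{equation}
In particular, $f_0(\bar x)=0$.

\begin{lem}\label{lem:lip}
The function $f_0$ is $108$-Lipschitz, and $\sup\{|v|:v\in\partial f_0(x)\}\to0$ as $x\to\bar x$.
\end{lem}
\noindent\textbf{Proof:} Let $v\in\partial f_0(x)$, and apply \eqref{eq:z} to $z=x+v$. This gives
$$v=\sum_\tau\mu_\tau\nabla p_\tau(x)+\sum_{\tau\ {\rm active}}\nu_\tau\nabla F_{\tau,\iota(\tau)}(x).$$
If $\mu_\tau>0$, then $p_\tau(x)\ge0$ by optimality of $\mu$, so $|\nabla p_\tau(x)|\le2\rho_\tau$ by \eqref{eq:p}. Together with \eqref{eq:Fpos}, this yields
$$|v|\le27\sum_{\{\tau:\ p_\tau(x)\ge0\}}\rho_\tau\le108.$$
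By \eqref{eq:off} and continuity, any given finite set of nodes is absent from the last sum when $x$ is close enough to $\bar x$.\qed

\begin{lem}\label{lem:kink}
Every neighborhood of $\bar x$ contains a point $y$ for which there are $\xi\in X$ and $\beta>0$ with
\begin{equation}\label{eq:kink}
f_0(y+t\xi)+f_0(y-t\xi)-2f_0(y)=-\beta|t|+o(|t|)\quad\mbox{as }t\to0.
\end{equation}
\end{lem}
\noindent\textbf{Proof:} Fix a node $\tau$ and write $\rho=\rho_\tau$. Define $y_t=y+t\xi$ by
$$y_t(\tau1)=\Big(\frac\rho3+t\Big)u,\qquad y_t(\tau2)=\Big(\frac\rho3-t\Big)u,$$
with $y_t=0$ at all other strict descendants of $\tau$, and $y_t=\bar x$ at the remaining nodes. Then $y\to\bar x$ as $d(\tau)\to\infty$.

For $\sigma\notin\Omega_\tau$, property \eqref{eq:off} holds at $y_t$. For small $t$ we have $|c_\tau(y_t)|\le[y_t]_\tau<\frac12$, and
$$F_\tau(y_t)=\Big(\rho^2-3\big(\tfrac\rho3+|t|\big)^2\Big)^2\exp(c_\tau(y_t))>\frac{\rho^4}4.$$
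For $\omega\succ\tau$, on the other hand, $F_\omega\le3\rho^4/256$. Using \eqref{eq:comp}, we obtain $G(y_t)=\gamma F_\tau(y_t)$, where $\gamma=\sum_{\sigma\sim\tau}\gamma_\sigma>0$.

By \eqref{eq:off}, a maximizer $\mu$ of $Q(y_t,\cdot)$ vanishes outside $\Omega_\tau$. By Lemma \ref{lem:three}(iii), it then has $\mu_\tau=1$ and vanishes at all other nodes. Thus, for small $t$,
$$f_0(y_t)=p_\tau(y_t)+\gamma\Big(\rho^2-3\big(\tfrac\rho3+|t|\big)^2\Big)^2\exp(c_\tau(y_t)).$$
The functions $p_\tau$ and $c_\tau$ are smooth, and the squared factor equals $\frac49\rho^4-\frac83\rho^3|t|+O(t^2)$. This proves \eqref{eq:kink}.\qed\medskip

\noindent\textbf{Proof of Theorem \ref{thm:main}:} We first establish the properties for $f_0$ at $\bar x$, with $r=1$. Lemma \ref{lem:lip} gives (i). Since $\partial g=\partial f_0+I$, Proposition \ref{prop:inj} gives (ii).

Suppose $f_0$ were prox-regular at $\bar x$ for $0$, with parameters $\epsilon$ and $R$. By Lemma \ref{lem:lip}, there is an open ball $U$ about $\bar x$, of radius less than $\epsilon/2$, on which $f_0<\epsilon$ and all subgradients have norm less than $\epsilon$. Choose $y\in U$ and $\xi$ by Lemma \ref{lem:kink}. At any $y'\in U$ where a regular subgradient exists, adding two copies of \eqref{eq:para} gives
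$$f_0(y'+t\xi)+f_0(y'-t\xi)-2f_0(y')\ge-Rt^2|\xi|^2\quad\mbox{for }|t\xi|<\epsilon/2.$$
Such points $y'$ are dense in $U$, so the inequality holds at $y$ by continuity. This contradicts \eqref{eq:kink} and proves (iii).

For (iv), take points $y_k\to\bar x$ from Lemma \ref{lem:kink}, choose $v_k\in\partial f_0(y_k)$, and put $w_k=y_k+v_k$. Then $w_k\to\bar x$ by Lemma \ref{lem:lip}. By Proposition \ref{prop:inj}, $y_k$ is the only stationary point of $g-\ip{w_k}\cdot$. By \eqref{eq:kink}, it is not a local minimizer. Since local minimizers are stationary, there are none.

Now put $f(x):=rs^2f_0(\bar x+x/s)$, where $s>0$ satisfies $108rs\le\eta$ and $5rs^2\le\eta$. Then $f$ is $\eta$-Lipschitz with values in $[0,\eta]$, and
$$\partial f(x)+rx=rs\big(\partial g(\bar x+x/s)-\bar x\big).$$
Properties (i)--(iv) follow, with $z_k=rs(w_k-\bar x)$.

Finally, any infinite-dimensional Hilbert space contains a closed subspace $X_0$ isometric to the space used above. Let $P$ be the orthogonal projection onto $X_0$. The function $f\circ P$ has $\partial(f\circ P)(x)=\partial f(Px)\subset X_0$. The inclusion $z\in\partial(f\circ P)(x)+rx$ determines $Px$ by (ii), and it determines $x-Px=(z-Pz)/r$. The other properties carry over directly.\qed\medskip

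We can now answer the Hilbert space question of \cite{HP} for the two criteria.

\begin{cor}\label{cor:dim}
For a real Hilbert space $X$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $X$ is finite-dimensional.
\item[\rm(ii)] Condition {\rm(b)} implies {\rm(a)} for every proper lsc function on $X\times\R$.
\item[\rm(iii)] Condition {\rm(c)} implies {\rm(b)} for every Lipschitz function on $X$, with no parameter.
\end{itemize}
\end{cor}
\noindent\textbf{Proof:} Corollary \ref{cor:finite} shows that (i) implies (ii) and (iii). If $X$ is infinite-dimensional, then (ii) fails by Example \ref{ex:mono}. The function of Theorem \ref{thm:main} satisfies (c) and \eqref{eq:U} with $r_0=0$, but it does not satisfy (a). By Theorem \ref{thm:mono}(i) it does not satisfy (b), so (iii) fails.\qed

\section{Open Questions}\label{sec:open}

Three questions are not settled by Theorem \ref{thm:main}. First, our function is nonsmooth, and the proof of injectivity does not extend to Clarke subgradients, since convexifying at a kink can involve all three children. Must a $\mathcal C^1$ function on a Hilbert space with superlinear growth and injective gradient be convex? Second, the construction is adapted to one value of $r$, as is condition (c). Does single-valuedness of $(T+rI)^{-1}$ for all large $r$ imply prox-regularity at a proximal subgradient? Third, we make no claim that our resolvent is defined everywhere. If $f$ is Lipschitz and $(\partial f+I)^{-1}(z)$ is a singleton for every $z$, must $f+\frac12|\cdot|^2$ be convex?

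\end{document}
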